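\documentclass[12pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title[Nucleation of synchrony in a neural field]{Nucleation of global
synchrony in a stochastic neural field with fast synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how the stationary firing rate and spike count correlation in
the stochastic neural field of Li and Xu depend on the size and the
dimension of the array. We consider an idealized synchronized field:
local populations fire as units, transmission is reliable, and delays
and refractory times tend to zero before the array grows. We assume
that one volley from a neighbor leaves a resting neuron $k\geq1$ kicks
below threshold, and that two volleys suffice even after the (nonzero)
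inhibition from the first has arrived. On a chain, firing rates are
then bounded and the short-window correlation decays with distance. On
an $L\times L$ array with the same parameters, the field fires globally
and almost periodically, the correlation of any two populations over
windows up to half a period tends to one, and the firing rate diverges
like $(\log L)^{1/k}$. We find the exact constant, which comes from the
threshold $\pi^2/6$ of bootstrap percolation.
\end{abstract}

\maketitle

\section{Introduction}

A strongly synchronized network of neurons is often treated as a single
oscillator. All neurons fire together, are reset, and are brought back
to threshold by the external drive. In this picture the period is a
property of one neuron, and the size of the network plays no role.

Li and Xu \cite{LX} examined this picture in a stochastic neural field,
built by placing copies of the population model of \cite{LCY} on a
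two-dimensional array and coupling nearest neighbors. For their most
synchronized example they approximated the firing rate by
\begin{equation}\label{periodic}
 \bar f=(M/\lambda+\tau_{\mathcal R})^{-1},
\end{equation}
where $M$ is the threshold, $\lambda$ the drive rate and
$\tau_{\mathcal R}$ the refractory time. They noted one source of error:
a multiple firing event is set off by the first neuron to reach
threshold, not by a typical one. Their rates were measured on a
$3\times3$ array. Their spatial correlations, which decay quickly, were
measured on a chain of $22$ populations. This suggests a question.
\emph{Does the firing rate settle down as the array grows, and is a
chain a fair substitute for a two-dimensional array?}

We show that both answers can be negative. Our setting, described in
Section 2, is a fast-synapse limit with reliable transmission in which
each population fires as a unit. When a population fires, each
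excitatory neuron next to it receives an excitation $D$, followed by an
inhibition $D'>0$. We assume $D<M\leq2D-D'$. On a chain the firing rate
stays bounded and distant populations rarely fire together. On an
$L\times L$ array almost all spikes belong to global events, and these
recur almost periodically. With uniform drive and $N_E$ excitatory
neurons per population, the stationary firing rate is asymptotic to
\begin{equation}\label{headline}
 \lambda\left(\frac{6N_E\log L}{\pi^2\,k!}\right)^{1/k},\qquad k=M-D .
\end{equation}
So \eqref{periodic} is off by an unbounded factor. A typical neuron
receives no external kick at all between two spikes. Each global event
starts from a rare nucleus somewhere in the array.

Synchrony of pulse-coupled neurons has mostly been analyzed for
all-to-all coupling, by Mirollo and Strogatz \cite{MS} without noise,
and by DeVille, Peskin and Spencer \cite{DP,DPS} and Newhall et al.\
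\cite{New} with noise. In \cite{New} the period is obtained from the
first passage time of the earliest neuron. Herz and Hopfield \cite{HH}
studied deterministically driven lattices of perfect integrators with
instantaneous avalanches. Gravner \cite{Gr} found the order of the
excitation rate of an excitable cellular automaton with random
nucleation. We know of no earlier proof of sharp asymptotics for the
stationary rate of a growing lattice of Poisson-driven
integrate-and-fire neurons that synchronizes.

The nucleation mechanism is that of bootstrap percolation, more
precisely of the local form \cite{GH} of Frob\"ose's model \cite{Fr}.
Its logarithmic scale is due to Aizenman and Lebowitz \cite{AL} and the
constant $\pi^2/6$ to Holroyd \cite{Ho}. Hartarsky and Teixeira
\cite{HT} obtained the second-order term. We use the rectangle process
of \cite{AL}, and Appendix A adapts the method of \cite{Ho}. Bootstrap
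percolation has been used to describe a single burst in a neural
network \cite{Am}. Sharp thresholds are also known for a variant with
recovery \cite{CG} and for a reversible dynamics with a product
invariant measure \cite{HMT}.

In those works the underlying random configuration has a given law. In
the neural field it is made by earlier events, the dynamics is not
monotone, and the invariant measure is unknown. This creates two
problems. First, a failed nucleus erases its interior and leaves charge
on its boundary, so it can either obstruct or assist later ones.
Second, a rare failure of synchrony might lead to a long-lived state
that dominates the invariant measure. We exclude this by showing that
lateral inhibition restores synchrony from every reachable state in
polynomial time.

Section 2 describes the model and Section 3 states the results.
Section 4 treats nucleation from rest, and Section 5 the return to
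synchrony. The main theorems are proved in Section 6. Section 7 contains
concluding remarks, and two proofs are deferred to appendices.

\section{Stochastic model of a synchronized neural field}

\subsection{Model description}
We recall the model of \cite{LX}. The array $\Lambda$ is either the
square $\{1,\dots,L\}^2$ or the chain $\{1,\dots,L\}\times\{1\}$. Each
site carries a population of $N_E$ excitatory and $N_I$ inhibitory
neurons, with potentials in $\{-M_r,\dots,M-1\}\cup\{\mathcal R\}$. A
neuron whose potential reaches or exceeds $M$ spikes. It then spends an
exponential time of mean $\tau_{\mathcal R}$ in the refractory state
$\mathcal R$, where input has no effect, and restarts from $0$.

External kicks, which we call \emph{hits}, come from independent Poisson
processes and raise the potential by one. A spike sends synaptic kicks
to other neurons. Each acts after an independent exponential delay, of
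mean $\tau_E$ for excitatory and $\tau_I$ for inhibitory spikes.

\subsection{Parameters}
We idealize the synchronized regime as follows.
\begin{itemize}
\item An excitatory spike sends a kick of size $M+M_r$ to every other
neuron of its own population. Inhibitory synapses within a population
are arbitrary.
\item An excitatory (resp.\ inhibitory) spike sends a kick $S_{EE}$
(resp.\ $-S_{EI}$) to every excitatory neuron of the neighboring
populations, where $S_{EE}$ and $S_{EI}$ are positive integers. There
are no other connections between populations.
\item Only excitatory neurons are driven. As in the examples of
\cite{LX}, the rate alternates in a checkerboard pattern between
$\lambda$ and $\zeta\lambda$, with $0<\zeta\leq1$.
\item $\tau_{\mathcal R}=\tau$, $\tau_I=\tau^2$, $\tau_E=\tau^3$, and
$\tau\to0$ with $\Lambda$ fixed.
\end{itemize}
For $N_E=1$ this is a choice of parameters in \cite{LX}. For $N_E>1$ it
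is a slight extension, since local and lateral excitatory synapses have
different strengths.

Put $D=N_ES_{EE}$ and $D'=N_IS_{EI}\geq1$. \emph{Throughout the paper we
assume}
\begin{equation}\label{H}
 D<M\leq 2D-D' .
\end{equation}
We write $k=M-D$ and $B=D-D'$. Then \eqref{H} gives
\begin{equation}\label{H2}
 1\leq k\leq B,\qquad M-B\geq k+1,\qquad 2D\geq M .
\end{equation}

\subsection{The limit process}
As $\tau\to0$ one obtains a finite Markov jump process $\Psi_t$ on the
potentials of the excitatory neurons. Let $v_y$ be the largest of these
potentials at site $y$, and let $n_A(y)$ be the number of neighbors of
$y$ in a set $A$. A hit that brings a neuron at $x$ to $M$
\emph{ignites} a multiple firing event, or \emph{volley}. This is the
smallest set $A\ni x$ such that
\[
 v_y+D\,n_A(y)<M\qquad\text{for all }y\notin A .
\]
All sites in $A$ fire and their potentials are reset to $0$. The
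potentials at each $y\notin A$ increase by $B\,n_A(y)$.

A site is \emph{at rest} if all its potentials are $0$. A volley is
\emph{global} if $A=\Lambda$, and it then puts the whole field at rest.
A global volley can be reached from any state, by raising one neuron per
site to $M-1$ and adding one hit. Hence $\Psi_t$ has a unique invariant
probability measure $\mu$. From now on we consider only states reachable
from rest.

\section{Firing rate and spatial correlation}

\subsection{Statement of results}
Let $N_x([0,T])$ be the number of volleys in $[0,T]$ that contain $x$.
The firing rate of a neuron at $x$ is $F_x=T^{-1}\EE_\mu N_x([0,T])$.
Let $\rho_T(x,y)$ be the Pearson correlation coefficient of $N_x([0,T])$
and $N_y([0,T])$ under $\mu$. The following is proved in Appendix B.

\begin{pro}\label{limit}
Fix $\Lambda$ and $T>0$. As $\tau\to0$, the stationary firing rate per
excitatory neuron and the correlation coefficient of the excitatory
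spike counts in the neural field converge to $F_x$ and $\rho_T(x,y)$.
\end{pro}

Let $\Theta$ be the time of the first global volley when starting from
rest. The intervals between global volleys are independent copies of
$\Theta$. Define
\[
 \lambda_*=\lambda\Big(\frac{1+\zeta^k}{2}\Big)^{1/k},\qquad
 t_L=\frac1{\lambda_*}\Big(\frac{\pi^2\,k!}{6N_E\log L}\Big)^{1/k}.
\]

\begin{thm}\label{square}
Assume \eqref{H} and consider $\Psi_t$ on the $L\times L$ square. As
$L\to\infty$ with the other parameters fixed,
\begin{itemize}
\item[(a)] $\Theta/t_L\to1$ in mean square;
\item[(b)] $t_LF_x\to1$, uniformly in $x$;
\item[(c)] $\rho_T(x,y)\to1$, uniformly in $x$, $y$ and $0<T\leq t_L/2$.
\end{itemize}
\end{thm}

\begin{thm}\label{chain}
Assume \eqref{H} and consider $\Psi_t$ on the chain. There is a constant
$C$, independent of $L$, such that for all $x$ and $y$,
\[
 \frac{\zeta\lambda}{M}\leq F_x\leq9N_E\lambda,\qquad
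 0\leq\lim_{T\to0}\rho_T(x,y)\leq Ce^{-\sqrt{|x-y|}} .
\]
\end{thm}

The smallest example has $N_E=N_I=1$, $M=3$, $S_{EE}=2$, $S_{EI}=1$ and
$\zeta=1$. On the square it fires at a rate asymptotic to
$6\pi^{-2}\lambda\log L$. In general, strongly and weakly driven
populations fire at the same asymptotic rate, and within the range
\eqref{H} this rate does not depend on $D'$.

\subsection{Probabilistic preliminaries}
We rescale time so that $\lambda=1$. Constants $c,C>0$ do not depend on
$L$. A probability is \emph{negligible} if it is $O(L^{-j})$ for every
$j$. We write $Q(x,i)$ for the set of sites within $\ell^\infty$
distance $i$ of $x$.

All rectangles are subsets of $\Lambda$. The \emph{size} of an
$a\times b$ rectangle $R$ is $\phi(R)=a+b$. A \emph{segment} is a
rectangle within one row or one column. The set $\partial R$ of sites
outside $R$ and adjacent to it consists of at most four segments, the
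\emph{outer sides} of $R$.

Fix a time window $(0,t]$, and let $\xi_i$ be the number of hits on the
excitatory neuron $i$ in this window. A site is a \emph{helper} if one
of its neurons has $\xi_i\geq k$. Define $p=p(t)$ by letting $e^{-2p}$
be the probability that neither of two adjacent sites is a helper. Then
$p(t)\sim N_E(\lambda_*t)^k/k!$ as $t\to0$, so for fixed $u>0$,
\begin{equation}\label{ptl}
 p(ut_L)\sim\frac{\pi^2u^k}{6\log L}.
\end{equation}
A segment of $j$ sites has no helper with a probability between
$e^{-(j+1)p}$ and $e^{-(j-1)p}$. We will use the decreasing convex
function
\[
 f(z)=-\log(1-e^{-z}),\qquad \int_0^\infty f(z)\,dz=\frac{\pi^2}6 .
\]

Summing over the neurons in $R$, put
\[
 \omega(R)=\sum_i\lfloor\xi_i/k\rfloor,\qquad
 \eta(R)=\sum_i\lfloor\xi_i/(k+1)\rfloor .
\]
Call $R$ \emph{$r$-dense} if $\phi(R)\leq2r$ and $\omega(R)\geq r/7$.
Since $\PP[\xi_i\geq j]\leq t^j$, we have
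$\EE e^{\lfloor\xi_i/k\rfloor}\leq1+Ct^k$ for small $t$. Hence, for
small $t$,
\begin{equation}\label{dense}
 \PP[R\text{ is $r$-dense}]\leq Ce^{-r/7}\qquad\text{if }r^2t^k\leq1 .
\end{equation}

We also need the BK inequality \cite{BK}: for finitely many independent
Bernoulli variables, the probability that several increasing events
occur with disjoint witness sets is at most the product of their
probabilities.

\subsection{The shape of a volley}
Call a site $y$ \emph{primed} if $v_y\geq k$. Call it \emph{charged} if
it has been adjacent to a volley since it last fired. Starting from rest
counts as having just fired.

\begin{lem}\label{shape}
\leavevmode
\begin{itemize}
\item[(a)] The potential of a neuron is the number of its hits since it
last fired, plus $B$ if its site is charged. In particular, charged
sites are primed, and an igniting neuron has received at least $k+1$
hits since it last fired.
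\item[(b)] A volley $A$ ignited at $x$ is the rectangle obtained from
$\{x\}$ by adding, for as long as possible, an outer side that contains
a primed site. The sites of $\partial A$ are unprimed just before the
volley and charged just after it.
\item[(c)] Suppose that a segment contains a primed site, or is met by a
volley that does not cover it. From then on it contains a primed site
until a single volley covers it.
\end{itemize}
\end{lem}

\begin{proof}
We use induction over the jumps. Potentials are nonnegative, so by
\eqref{H2} a site joins a volley exactly when two of its neighbors have
joined, or when it is primed and one has. Thus one primed site on an
outer side recruits the whole side, and a rectangle with no primed site
on its outer sides recruits nothing. This is (b). The sites of
$\partial A$ were unprimed, hence uncharged, and each has one neighbor
in $A$. Together with \eqref{H2} this gives (a). Finally, a site stays
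primed until it fires, and a volley that meets a segment without
covering it charges one of its sites. This gives (c).
\end{proof}

We often use the following consequence of (c). If a neuron in a segment
receives $k$ hits during a time interval in which no volley covers the
segment, then the segment contains a primed site at the end of the
interval.

For each volley we fix one growth sequence as in (b). Its rectangles are
the \emph{stages} of the volley. In each added side we choose one primed
site and call it a \emph{trigger}.

\section{Mechanism of global synchrony}

In Sections 4 and 5 the array is the square and
$\ell=\lceil\log L\rceil^4$.

\subsection{Comparison with bootstrap percolation}
Two rectangles \emph{touch} if their union is connected. A
\emph{construction} of a rectangle $R$ is a finite tree of rectangles
with root $R$, in which each node is one of the following:
\begin{itemize}
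\item a \emph{leaf}, which is a single site;
\item a \emph{step}, obtained from its one child by adding an outer side;
\item a \emph{merger}, the smallest rectangle containing its two
children, which must touch.
\end{itemize}
Some steps are \emph{paid}. Each of these is assigned a helper in the
added side, and different steps are assigned different helpers. Leaves
and unpaid steps are called \emph{defects}.

A family of volleys in $(0,t]$ is \emph{closed} if
\begin{itemize}
\item[(i)] the ignition site of each member was at rest at some
nonnegative time before that volley;
\item[(ii)] each trigger of each member is a helper, or lies in
$\partial A$ for an earlier member $A$.
\end{itemize}
We allow the last member to be only a stage of a volley. By (i) and
Lemma \ref{shape}(a), at most $\eta(R)$ members are ignited in any
rectangle $R$. When starting from rest, the family of all volleys in
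$(0,t]$ is closed.

The next lemma says that the charge left by a volley is worth only a
bounded number of free steps.

\begin{lem}\label{hull}
Suppose that a member of a closed family has size at least $r$, where
$r\geq3$. Then there is a rectangle $R$ with $r\leq\phi(R)\leq2r$ that
contains the ignition site of a member and has a construction with at
most $5\eta(R)$ defects. This rectangle is $r$-dense.
\end{lem}

\begin{proof}
We keep a list of rectangles with constructions, initially empty, and
treat the members in chronological order. For a member $A$ ignited at
$x$, add the leaf $\{x\}$ to the list. Then repeat the following for as
long as possible. If two listed rectangles touch, replace them by their
merger. If no two touch and an outer side of one contains a helper, add
that side by a paid step. This helper lies in no listed rectangle, so it
has not been used before.

When this stops, let $R_x$ be the listed rectangle containing $x$. No
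site of $\partial R_x$ is a helper or lies in a listed rectangle.
Inductively, the list covers $A'\cup\partial A'$ for all earlier members
$A'$. So by (ii), $\partial R_x$ contains no trigger of $A$, and hence
$A\subset R_x$. We now enlarge $R_x$ by at most four unpaid steps so
that it covers $A\cup\partial A$, and pass to the next member.

The size of a merger is at most the sum of the sizes of its children.
So the first rectangle $R$ of size at least $r$ to appear has size at
most $2r$. Its construction has at most $\eta(R)$ leaves, at most
$4\eta(R)$ unpaid steps and at most $\omega(R)$ paid steps. Therefore
$r\leq\phi(R)\leq6\eta(R)+\omega(R)\leq7\omega(R)$.
\end{proof}

An ignition needs one more hit than a helper does. This makes defects
too rare to change the exponential cost of nucleation, as we show in
Appendix A.

\begin{pro}\label{static}
For every $\epsilon>0$ there is $K$ such that the following holds for
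all small $t$, uniformly in $L$. If $K/p\leq\phi(R)\leq3K/p$, then $R$
has a construction with at most $5\eta(R)$ defects with probability at
most $\exp(-(\pi^2/3-\epsilon)/p)$.
\end{pro}

Combining this with Lemma \ref{hull} gives, when starting from rest,
\begin{equation}\label{early}
 \PP[\text{some volley in $(0,t]$ has size}\geq K/p]
 \leq CL^2p^{-2}e^{-(\pi^2/3-\epsilon)/p}.
\end{equation}

\subsection{The first large volley}
In this subsection the field starts from rest. A volley is \emph{large}
if its width or its height is at least $\ell$.

\begin{lem}\label{first}
Up to a negligible probability, the first large volley is global.
\end{lem}

\begin{proof}
Choose $t_0$ with $p(t_0)=(\log L)^{-2}$. By \eqref{early}, a large
volley in $(0,t_0]$ has negligible probability. So does the existence of
a segment of length $\ell$ with no helper for this window. Exclude both
events. By Lemma \ref{shape}(c), every segment of length $\ell$ contains
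a primed site just before the first large volley. By Lemma
\ref{shape}(b), this volley has no outer side of length $\ell$ or more.
If, say, its height is at least $\ell$, it must have full width, and
then also full height.
\end{proof}

We next bound how far back the influence on a volley can reach. Call
$A'$ a \emph{parent} of $A$ if it is earlier and $\partial A'$ contains
a trigger of $A$. A volley and all its ancestors form a closed family.
Consider sequences of $\ell^3$ hits in $(0,1]$, increasing in time, with
consecutive hits within distance $2\ell$. The expected number of such
sequences is at most $L^2(C\ell^2)^{\ell^3}/(\ell^3)!$. Hence the
following holds up to a negligible probability.
\begin{itemize}
\item[(L)] If a volley in $(0,1]$ precedes the first large volley, then
all its ancestors are ignited within distance $2\ell^4$ of its ignition
site.
\end{itemize}

\begin{pro}\label{period}
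For fixed $\epsilon\in(0,1/2]$, we have
$\PP[\Theta\leq(1-\epsilon)t_L]\to0$, and
$\PP[\Theta>(1+2\epsilon)t_L]$ is negligible.
\end{pro}

\begin{proof}
The first claim follows from \eqref{ptl} and \eqref{early}, the latter
with a sufficiently small parameter in place of $\epsilon$.

For the second, put $t_1=(1+\epsilon)t_L$, $t_2=(1+2\epsilon)t_L$ and
\[
 r=\lceil(\log L)^{1/3}\rceil,\qquad
 n=\lceil(\log L)(\log\log L)^2\rceil .
\]
For a site $z$ at distance more than $\ell^5$ from the edge of the
array, let $\mathcal N_z$ be the intersection of three events.
\begin{itemize}
\item[(N1)] One neuron of $z$ receives exactly $M$ hits in $(t_1,t_2]$,
and $z$ receives no other hit in $(0,t_2]$. Every neuron in
$Q(z,2n)\setminus\{z\}$ receives at most $k$ hits in $(0,t_2]$.
\item[(N2)] For $1\leq j\leq\ell$, each of the segments
$z+\{j\}\times[0,j-1]$ and $z+[0,j-1]\times\{j\}$ contains a helper for
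the window $(0,t_1]$.
\item[(N3)] No rectangle in $Q(z,\ell^5)\setminus Q(z,n)$ is $r$-dense
for the window $(0,t_2]$.
\end{itemize}

The probability of (N1) is at least
$ct_L^M\exp(-Cn^2t_L^{k+1})=L^{-o(1)}$. Condition on it. The sites
remain independent. At sites other than $z$, the hit counts decrease
stochastically and the helper probabilities change by a factor
$1+o(1)$. So for some $p'\sim p(t_1)$, the part of (N2) with $j\leq n$
has probability at least
\[
 cp'^2\exp\Big(-2\sum_{j\geq1}f(jp')\Big)\geq cp'^2e^{-\pi^2/(3p')}.
\]
The rest of (N2) and (N3) concern only sites outside $Q(z,n)$. By
\eqref{dense}, they fail with probability at most
$2\ell e^{-np'}+C\ell^{10}r^2e^{-r/7}=o(1)$. Thus
\[
 \PP[\mathcal N_z]\geq L^{-2(1+\epsilon)^{-k}-o(1)}.
\]
There are $L^{2-o(1)}$ sites $z$ with disjoint squares $Q(z,\ell^5)$. So
up to a negligible probability, some $\mathcal N_z$ occurs.

By Lemma \ref{first}, it remains to show that $\mathcal N_z$ and (L)
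force a large volley by time $t_2$. Suppose there is none. By (N1), $z$
fires by time $t_2$. Let $A$ be the first volley containing $z$.

Consider a volley $A'$, not later than $A$, that meets $Q(z,\ell)$ and
is not ignited at $z$. By (N1) and Lemma \ref{shape}(a), $A'$ and its
ancestors are ignited outside $Q(z,2n)$. By (L) they are ignited inside
$Q(z,3\ell^4)$. Lemma \ref{hull} and (N3) now give $\phi(A')<r$. In
particular $A'$ misses $Q(z,n)$, and it covers none of the segments in
(N2).

It follows that $A$ is ignited at $z$, hence after $t_1$. By Lemma
\ref{shape}(c), every segment in (N2) then contains a primed site.
Induction on $j$ gives $A\supset z+[0,j]^2$ for all $j\leq\ell$. So $A$
is large, a contradiction.
\end{proof}

\section{Return to synchrony}

Proposition \ref{period} does not determine the stationary firing rate,
since a very unlikely cycle could be very long. The following estimate
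rules this out.

\begin{pro}\label{escape}
For large $L$ and every initial state reachable from rest, a global
volley occurs before time $CL$ with probability at least $c/L$.
\end{pro}

The proof has two parts. We first produce a fully primed row or column,
and then show that such a line leads to a global volley.

\subsection{Formation of a primed line}

\begin{lem}\label{frame}
From every reachable state, the expected time until a global volley has
occurred, or some row or column is fully primed, is at most $CL$.
\end{lem}

\begin{proof}
Call a rectangle $R$ a \emph{frame} if all of $\partial R$ is primed.
The first volley creates a frame, after a mean time at most $M/\zeta$.
Let $R$ be a frame of neither full width nor full height. It remains a
frame until a volley $A$ meets $\partial R$, which again takes a mean
time at most $M/\zeta$. Then $A$ contains a whole outer side of $R$, say
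the right one.

If $A$ also contains the top or the bottom outer side, then
$A\supsetneq R$. Otherwise $A$ is not adjacent to either of these primed
sides, and at least one of them exists. In that case $A$ is disjoint
from $R$ and occupies the same rows, so $R\cup A$ is a rectangle. In
both cases $R\cup A$ is a strictly larger frame after the volley, and it
equals $\Lambda$ only if $A$ is global.

After at most $2L$ enlargements we have a global volley, or a frame
other than $\Lambda$ with full width or full height. An outer side of
such a frame is a fully primed row or column.
\end{proof}

\subsection{Extinction of stripes}

\begin{lem}\label{stripes}
Suppose that some row or column is fully primed at time $0$. For large
$L$, a global volley occurs before time $2$ with probability at least
$c/L$.
\end{lem}

\begin{proof}
By symmetry we may assume that the line is a column. A \emph{sweep} is a
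volley of full height occurring after time $0$. A column is \emph{blank}
if it has no primed site. A \emph{run} is a maximal interval of nonblank
columns. By Lemma \ref{shape}:
\begin{itemize}
\item a volley that meets a fully primed column is a sweep;
\item a sweep occupies exactly one run;
\item a nonblank column stays nonblank until it is swept.
\end{itemize}
A column is a \emph{wall} if it has been an outer side of a sweep and
has not been swept since. A wall is fully primed, and it was blank just
before it became a wall. Directly from the definition,
\begin{itemize}
\item[(O)] a column that is not a wall has been swept at least as
recently as any neighboring column that has been swept.
\end{itemize}

We will find a time interval with no sweep that is long enough for all
columns to become nonblank. The next sweep is then global.

\medskip
\noindent\emph{Step 1: regularity of the input.}
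Put $\delta=L^{-1/(2M)}$ and $u=(\ell/L)^{1/k}$. Let $\kappa$ be the
infimum of the times $s\geq\delta$ at which one of the following fails.
\begin{itemize}
\item[(R1)] Every column has a neuron with at least $M$ hits in
$(0,\delta]$.
\item[(R2)] No rectangle is $\ell$-dense for the window $(0,s]$.
\item[(R3)] Every column has a neuron with at least $k$ hits in
$(s-u,s)$.
\item[(R4)] Every column has at most $\ell^2$ neurons with at least $k$
hits in $(s-33u,s)$.
\end{itemize}
Then $\PP[\kappa\leq2\delta]$ is negligible. Indeed, (R1) fails with
probability at most $Le^{-c\sqrt L}$, and (R2) is covered by
\eqref{dense}. For (R3) and (R4), use intervals of lengths $u/2$ and
$35u$ on a grid of mesh $u/2$. The number of neurons in a column with at
least $k$ hits in such an interval is a sum of independent Bernoulli
variables, with mean between $c\ell$ and $C\ell$. It is zero or exceeds
$\ell^2$ with probability at most $Ce^{-c\ell}$.

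\medskip
\noindent\emph{Step 2: under (R1), every column is swept by time
$\delta$.}
Every column is met by a volley in $(0,\delta]$. So the initial fully
primed column is swept. If the claim fails, some unswept column is
adjacent to a swept one, and is therefore a wall. The volley that met
this column was not a sweep, so it came before the column became a wall.
By Lemma \ref{shape}(c) the column was nonblank from then on. It could
not have become a wall, a contradiction.

\medskip
\noindent\emph{Step 3: a sweep at a time $s\in(\delta,\kappa)$ contains
a wall within distance $\ell$ of its ignition site.}
Let $\mathcal A$ consist of the volleys before $s$ that are not sweeps
and that meet a previously swept column. A member of $\mathcal A$ meets
no wall, so by (O) all its columns have been swept. Thus all its sites
have been at rest since time $0$, at least for a moment.

Consider a trigger of a member that is not a helper for the window
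$(0,s]$. It was charged by a volley $A'$ after the last sweep of its
column. This $A'$ is not a sweep, since the column is not a wall. So
$A'$ meets no wall. It meets that column or an adjacent one, and by (O)
it belongs to $\mathcal A$. Hence $\mathcal A$ is closed.

The sweep at time $s$ has a stage of size $\ell$. If this stage met no
wall, Step 2 and the same argument would allow us to append it to
$\mathcal A$. Lemma \ref{hull} would then contradict (R2).

\medskip
\noindent\emph{Step 4: new walls rarely ignite.}
Call a run \emph{armed} if it contains a wall. Let $\sigma\geq\delta$ be
a stopping time, and condition on the history up to $\sigma$, with
$\sigma<\kappa$. Let $a$ be the number of armed runs at time $\sigma$.
Let $n$ be the number of sweeps in $(\sigma,\sigma+32u]$ before
$\kappa$. We claim that
\begin{equation}\label{sub}
 \EE n\leq2a .
\end{equation}

Call a wall \emph{young} if it was created after $\sigma$. Call a sweep
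young if all the walls in it are young, and let $y$ be the number of
young sweeps among the $n$. The first sweep to meet a run of time
$\sigma$ covers that whole run. Hence $n\leq a+y$.

Consider a young sweep at time $s$, and the wall in it that is closest
to the ignition site. By Step 3 it is within distance $\ell$. It was
blank just before its creation, so by (R3) it was swept after time
$\sigma-u$. Applying (O) column by column, we see that the ignition
column was also swept after $\sigma-u$. By Lemma \ref{shape}(a), the
igniting neuron had at least $k$ hits in $(s-33u,s)$ before the hit at
time $s$.

There are at most $2n$ young walls. So by (R4), young sweeps are caused
by hits on a predictable set of at most $2n(2\ell+1)\ell^2$ neurons.
Each neuron is hit at rate at most one. For large $L$ this gives
\[
 \EE y\leq32u\cdot6\ell^3\,\EE n\leq\tfrac12\EE n .
\]
Since $\EE n<\infty$, \eqref{sub} follows.

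\medskip
\noindent\emph{Step 5: halving the number of armed runs.}
Divide $(\sigma,\sigma+32u]$ into $32$ intervals of length $u$. By
\eqref{sub}, $n\leq4a$ with probability at least $1/2$. In that case,
either $\kappa\leq\sigma+32u$, or one of the intervals ends before
$\kappa$ and contains $n'\leq a/8$ sweeps. Let $\sigma'$ be the end of
the first such interval.

At time $\sigma'$, at most $2n'$ runs contain a wall created during this
interval. In every other armed run, choose a wall. It was not swept
during the interval. Between two consecutive chosen walls there is a
blank column. By (R3) this column was swept during the interval, by a
sweep lying strictly between the two walls. So at most $n'+1$ walls were
chosen, and there are at most $3n'+1$ armed runs. If $n'\geq1$, this is
at most $4n'\leq a/2$.

Start with $\sigma=\delta$ and $a\leq L$, and repeat with $\sigma'$ in
place of $\sigma$ until $n'=0$. This takes at most $\log_2L$ rounds, and
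$32u\log_2L\leq\delta$. Each round succeeds with conditional probability
at least $1/2$, and $\PP[\kappa\leq2\delta]$ is negligible. So with
probability at least $1/(2L)$ we reach a stopping time
$\sigma'\leq2\delta$, before $\kappa$, with no sweep in
$(\sigma'-u,\sigma']$.

By (R3), no column is blank at $\sigma'$, so the next sweep is global.
Unless a global volley has already occurred, the most recent sweep has
left a wall. With probability at least $c$, a given neuron of this wall
receives $M$ hits in the next unit of time, which forces a sweep.
\end{proof}

Lemmas \ref{frame} and \ref{stripes}, Markov's inequality and the strong
Markov property prove Proposition \ref{escape}.

\section{Proof of main results}

\subsection{The square}

\begin{proof}[Proof of Theorem \ref{square}]
Proposition \ref{escape} gives $\PP[\Theta>jCL]\leq(1-c/L)^j$. So the
fourth moment of $\Theta$ is at most $L^C$. By the Cauchy--Schwarz
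inequality, the same is true of the total number of hits up to time
$\Theta$. Hence an event of negligible probability contributes a
negligible amount to the second moment of either variable. Together with
Proposition \ref{period}, this proves (a).

Start from rest, and let $Y_x$ be the number of volleys before $\Theta$
that contain $x$. We claim that
\begin{equation}\label{Y}
 \max_x\EE Y_x^2\to0 .
\end{equation}
Discarding an event of negligible probability, we may assume that
$\Theta\leq2t_L$, that no volley before $\Theta$ is large, and that (L)
holds. Use the window $(0,2t_L]$ and put
$r=\lceil(\log L)^{1/3}\rceil$. Then $Y_x\leq\omega(Q(x,\ell))$, and
this bound has fourth moment at most $C\ell^8$. If no rectangle in
$Q(x,\ell^5)$ is $r$-dense, then by Lemma \ref{hull} and (L) every
volley counted by $Y_x$ has size less than $r$. In that case
$Y_x\leq\omega(Q(x,r))$. By \eqref{dense} and the Cauchy--Schwarz
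inequality,
\[
 \EE Y_x^2\leq Cr^2t_L^k+C\ell^4\big(\ell^{10}r^2e^{-r/7}\big)^{1/2}+o(1).
\]
This proves \eqref{Y}. The renewal reward theorem gives
$F_x=(1+\EE Y_x)/\EE\Theta$, and (b) follows.

For (c), work under $\mu$ and write $N_x([0,T])=G+X_x$, where $G$ counts
the global volleys. For large $L$ we have
$m:=\EE G=T/\EE\Theta\leq2/3$. Since $G$ is integer valued,
\[
 \operatorname{Var}G\geq m-m^2\geq m/3 .
\]

Next, $X_x^2$ is at most twice the number of pairs of times
$s\leq s'\leq s+T$, with $s\in[0,T]$, at which nonglobal volleys contain
$x$. From rest, the mean number of such volleys in a time $T$ is at most
$\EE Y_x/\PP[\Theta>T]\leq2\EE Y_x$. This is Wald's identity, stopped at
the first cycle longer than $T$. We now separate the pairs within one
cycle from the others, and apply the renewal reward theorem again:
\[
 \EE_\mu X_x^2\leq2m\big(\EE Y_x^2+2(\EE Y_x)^2\big)\leq6m\,\EE Y_x^2 .
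\]
Thus $\operatorname{Var}X_x/\operatorname{Var}G\leq18\,\EE Y_x^2\to0$,
uniformly in $x$ and $T$. This proves (c).
\end{proof}

\subsection{The chain}

On the chain every site of a volley must be primed, while a volley
charges at most two sites. We identify sites with integers.

\begin{proof}[Proof of Theorem \ref{chain}]
A neuron cannot receive $M$ hits without firing, so $F_x\geq\zeta/M$.

Fix a time window. Let $N_y$ and $h_y$ be the numbers of firings and of
hits at $y$ in this window, both zero for $y\notin\Lambda$. Between two
firings a site is hit or charged. Consider a volley that charges a site
of $J=[x-i,x+i]$. If it is ignited in $J$, it charges at most two sites.
Otherwise it contains $x-i-1$ or $x+i+1$ and charges one site of $J$.
So $U_i=\sum_{y\in J}N_y$ satisfies
\[
 U_i\leq2i+1+3\sum_{y\in J}h_y+(U_{i+1}-U_i).
\]
The sequence $U_i$ is bounded, and iteration gives
\begin{equation}\label{count}
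 N_x\leq3+3\sum_y2^{-|x-y|}h_y .
\end{equation}
Taking long windows, we obtain $F_x\leq9N_E$.

Next we show that for an interval $I$ of $n\geq2$ sites,
\begin{equation}\label{allprimed}
 \mu(\text{all of $I$ is primed})\leq C\exp\big(-cn/(\log n)^{2M+2}\big).
\end{equation}
We may assume that $n$ is large. Put $j=\lceil(\log n)^2\rceil$ and run
the stationary process during $(0,1/j]$. Place
$\lfloor n/(4j+1)\rfloor$ disjoint blocks $[x-2j,x+2j]$ in $I$. Call a
block \emph{special} if one neuron at its center receives exactly $M$
hits and the block receives no other hit. Blocks are special
independently, each with probability at least $cj^{-M}$. So outside an
event of probability $C\exp(-cn/j^{M+1})$, there are at least
$cn/j^{M+1}$ special blocks, and $h_y\leq n+\operatorname{dist}(y,I)$
for all $y$.

In a special block the center $x$ fires, and \eqref{count} gives
$N_{x\pm j}\leq3$. We claim that some site of the block has fired and is
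uncharged at the end of the window. If $x$ is charged, then a neighbor,
say $x+1$, fired after the last firing of $x$. If $x+1$ is charged too,
then $x+2$ fired later still, and so on. Suppose that $x,\dots,x+3$ are
all charged. Then the last volleys containing $x+1,\dots,x+4$ are
distinct and do not contain $x$. They must be ignited to the right of
the block, so all four contain $x+j$. This contradicts $N_{x+j}\leq3$
and proves the claim.

Now condition on the initial state and on the times, igniting neurons
and sets of all volleys in the window. This record imposes a separate
condition on the hits at each site: the site reaches threshold exactly
at its recorded ignitions, is primed before each volley containing it,
and is unprimed before each volley bordering it. So the sites remain
independent. If a site has fired and is uncharged at the end, the only
condition after its last firing is that no neuron receives $M$ hits.
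Such a site is therefore at rest at the end with conditional probability
at least $e^{-N_E}$. The number of these sites is determined by the
record, and it is at least $cn/j^{M+1}$ outside the exceptional event
above. This proves \eqref{allprimed}.

Let $\nu(x,y)$ be the stationary rate of volleys containing both $x$ and
$y$. A volley equals $I$ only if all of $I$ is primed and $I$ receives a
hit. Therefore
\[
 \nu(x,y)\leq C\sum_{n>|x-y|}n^2\exp\big(-cn/(\log 2n)^{2M+2}\big)
 \leq Ce^{-\sqrt{|x-y|}}.
\]
Since $\lim_{T\to0}\rho_T(x,y)=\nu(x,y)/\sqrt{F_xF_y}$, the proof is
complete.
\end{proof}

\section{Conclusion}

In the fast-synapse limit and under \eqref{H}, the same local rules
produce local volleys on a chain and a global rhythm on a square. On the
square, one primed site recruits a whole side of a growing volley. The
period is the time needed for a critical nucleus to appear somewhere, so
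it depends on the size of the array. Simulations of a chain can
therefore be misleading about a two-dimensional field.

Our theorems do not cover the networks simulated in \cite{LX}, which
have random transmission, positive delays and weaker lateral coupling.
In particular, we let $\tau\to0$ before $L\to\infty$. For fixed $\tau$,
no firing rate can exceed $1/\tau_{\mathcal R}$.

Lateral inhibition does not appear in \eqref{headline}, but the proof
depends on it. Because $D'>0$, a new wall takes much longer to ignite
than a blank column takes to acquire a primed site. For $D'=0$ these
times are comparable. We expect that stripes then sustain themselves and
dominate the invariant measure, but we have not proved this.

\appendix

\section{Proof of Proposition \ref{static}}

We follow the coarse-graining and the variational argument of Holroyd
\cite{Ho}, arranged as an induction that tolerates defects. Limits are
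taken as $t\to0$.

\medskip
\noindent\emph{The cost of a rectangle.}
We may assume $\epsilon<1$. Choose $Z,X>0$ such that $g(z)=f(z+Z)$
satisfies $2\int_0^Xg\geq\pi^2/3-\epsilon/2$. The function $g$ is
positive, decreasing and convex on $[0,\infty)$. Choose $K$ with
$(K-2X)g(X)\geq\pi^2/3$.

In an up-right lattice path, let a horizontal edge at height $i$, or a
vertical edge at abscissa $i$, cost $g(ip)$. For an $a\times b$
rectangle $R$, let $W(R)$ be the least cost of a path from $(0,0)$ to
$(a,b)$. If $R_0\subset R$ has dimensions $a_0\times b_0$, then
\begin{equation}\label{W1}
 W(R)\leq W(R_0)+(a-a_0)g(b_0p)+(b-b_0)g(a_0p).
\end{equation}
If $R$ is the merger of $R_1$ and $R_2$, then
\begin{equation}\label{W2}
 W(R)\leq W(R_1)+W(R_2).
\end{equation}
To see this, concatenate optimal paths for $R_1$ and $R_2$ and truncate
the coordinates at $(a,b)$. Each dimension of $R$ lies between the
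maximum and the sum of those of $R_1$ and $R_2$. So the new path ends at
$(a,b)$, and no remaining edge costs more than it did originally.

For $0\leq x\leq y$ put $U(x,y)=U(y,x)=2\int_0^xg+(y-x)g(x)$. For
$x\leq y$ we have $\partial_yU=g(x)$, and convexity gives
$\partial_xU=g(x)+(y-x)g'(x)\leq g(y)$. Integrating along a path yields
$pW(R)\geq U(ap,bp)$. Considering separately the cases
$\min(ap,bp)\geq X$ and $\min(ap,bp)<X$, we get
\begin{equation}\label{W3}
 pW(R)\geq\pi^2/3-\epsilon/2\qquad\text{if }\phi(R)\geq K/p .
\end{equation}

\medskip
\noindent\emph{The number of defects.}
From now on $\phi(R)\leq3K/p$. Put $m=p^{-1}(\log(1/t))^{-1/2}$, so that
$m=o(1/p)$. Each neuron satisfies
$\EE t^{-\lfloor\xi_i/(k+1)\rfloor}\leq1+2t^k$. Hence
$\EE t^{-\eta(R)}\leq e^{C/p}$, and
\begin{equation}\label{defects}
 \PP[5\eta(R)>m]\leq\exp\Big(\frac{C-\frac15\sqrt{\log(1/t)}}{p}\Big).
\end{equation}
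Let $\mathcal E(R)$ be the event that $R$ has a construction with at
most $m$ defects. It is increasing in the set of helpers. By \eqref{W3}
and \eqref{defects}, it suffices to prove, uniformly in $R$, that
\begin{equation}\label{goal}
 \PP[\mathcal E(R)]\leq e^{-W(R)+o(1/p)}.
\end{equation}

\medskip
\noindent\emph{The induction.}
Call the rows and columns of $R$ its \emph{lines}. A merger introduces
no new line, a step introduces one, and a leaf at most two. So on
$\mathcal E(R)$, all but at most $2m$ lines are introduced by distinct
paid steps, and contain the helpers assigned to these steps. There are
$e^{o(1/p)}$ choices for the set of exceptional lines.

Choose $z\in(0,Z]$ with $f(z)\geq2g(0)$, and put
$\Delta=\lfloor z/p\rfloor$. Let $q_j$ be the maximum of $1$ and of all
values of $e^{W(R)}\PP[\mathcal E(R)]$ with
$\phi(R)\leq\min(j\Delta,3K/p)$.

Suppose first that $\phi(R)\leq\Delta$ and, say, $a\geq b$. Each of the
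$a$ columns contains a helper with probability at most
$e^{-f(z)}\leq e^{-2g(0)}$, while $W(R)\leq2ag(0)$. Thus
$q_1\leq e^{o(1/p)}$.

Now suppose that $\phi(R)>\Delta$. In a construction of $R$, move down
from the root for as long as there is a child of size greater than
$\phi(R)-\Delta$. We reach a node $R_0$, of dimensions $a_0\times b_0$,
with $\phi(R_0)>\phi(R)-\Delta$. Its children $R_i$, of which there are
at most two, have size at most $\phi(R)-\Delta$. By \eqref{W1} and
\eqref{W2},
\[
 W(R_0)\leq2g(0)+\sum_iW(R_i).
\]

The lines of $R$ that miss $R_0$ are introduced outside the subtree of
$R_0$. So the events $\mathcal E(R_i)$, and the events that these lines
contain helpers, occur with disjoint witnesses once the exceptional
lines are omitted. Since $b+1\leq b_0+\Delta$, a column of $R$ contains
a helper with probability at most $e^{-g(b_0p)}$. Likewise a row does so
with probability at most $e^{-g(a_0p)}$. There are $O(p^{-12})$ choices
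for $R_0$ and its children. The BK inequality now gives
\[
 \PP[\mathcal E(R)]\leq e^{o(1/p)}\max_{R_0,(R_i)}
 e^{-(a-a_0)g(b_0p)-(b-b_0)g(a_0p)}\prod_i\PP[\mathcal E(R_i)].
\]
With \eqref{W1}, this yields $q_{j+1}\leq e^{o(1/p)}q_j^2$. The number
of iterations needed to reach size $3K/p$ stays bounded as $t\to0$. This
proves \eqref{goal}. \qed

\section{Proof of Proposition \ref{limit}}

Here $\Lambda$ is fixed and constants may depend on it. Call a state of
the neural field \emph{quiet} if no neuron is refractory and no kick is
pending. There are finitely many quiet states. During an excursion from
this set, a \emph{disturbance} is a hit, or a recovery from $\mathcal R$
while some kick is pending.

If a kick is pending, the total jump rate is at least $\tau^{-2}$ and
disturbances have rate at most $C/\tau$. At the other nonquiet states,
these rates are at least $1/\tau$ and at most $C$, respectively. So each
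jump of an excursion takes a mean time at most $\tau$, and is a
disturbance with conditional probability at most $C\tau$.

Between disturbances no neuron spikes twice. Indeed, after a recovery
with no kick pending, the next spike requires a hit. Hence a stretch at
the start of an excursion that contains $j$ disturbances has at most
$C(j+1)$ jumps. It follows that the number of jumps in an excursion has
an exponential tail, uniformly for small $\tau$. Its duration tends to
zero in every moment.

With probability tending to one, an excursion has no disturbance, and no
inhibitory kick acts while an excitatory one is pending. Then excitation
spreads first, and each population that it brings to threshold fires
entirely and exactly once. Inhibition acts next, and only on populations
that have not fired. Finally all neurons recover. This is the rule of
Section 2.3, which makes sense for every quiet state. Under this rule
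the resting state can be reached from any quiet state in a bounded
number of hits.

For small $\tau$ the field is therefore regenerative, with regeneration
at its returns to rest. The length and the spike count of a cycle have
uniformly exponential tails. A cycle can be coupled with a cycle of
$\Psi_t$ so that, with probability tending to one, they consist of the
same volleys at times differing by $o(1)$. By the cycle formula for a
stationary regenerative process, the first and second moments of the
excitatory spike counts in $[0,T]$, including the mixed ones, converge
to those of $N_EN_x([0,T])$. The limiting variances are positive, so the
correlation coefficients converge as well. \qed

\end{document}
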